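# NORMAL OR #P-HARD: EXACT INFERENCE WITH INDEPENDENT CAUSES AND BOUNDED POSITIVE LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

A multivariate normal influence diagram can be solved in polynomial time however its arcs are drawn. We ask which other distributions share this property. Fix a prior on any standard Borel outcome space and a finite library of bounded likelihoods that are positive or, more generally, satisfy a connectedness condition. Consider all diagrams in which independent causes are linked by observations from the library. We prove that computing the probability of the evidence to a requested number of digits is #P-hard, unless the causes interact only through statistics that are jointly normal in every posterior. For piecewise Lipschitz likelihoods on a Euclidean outcome space, this exceptional case reduces to one-node integrals and linear algebra. One consequence applies to diagrams of any depth with real variables: adding to the normal model any single conditional distribution outside it, probabilistic or deterministic, makes exact inference #P-hard.

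---

Shachter (1988) showed how to solve inference problems by reducing the nodes of an influence diagram. He remarked that the reductions are readily carried out for finite outcome spaces and for special families such as the multivariate normal, and that they can also organize the work for other distributions. His two examples turned out to be very different. Finite diagrams are intractable in general (Cooper 1990, Roth 1996), whereas normal diagrams can be solved efficiently on every graph (Shachter and Kenley 1989). An analyst who is choosing distributions for a large model would like to know whether some other family behaves as well as the normal.

The failure of a closed-form calculation does not settle this question, because a different algorithm might succeed. In this paper we give an answer that applies to all algorithms. We fix a prior and a finite set of bounded likelihoods, and let the graph joining independent causes to their observed effects vary. When the likelihoods are positive, or satisfy a weaker connectedness condition, either the model is normal in suitable statistics or exact inference is #P-hard. The hardness result needs no smoothness or moment assumptions. Throughout, *exact* means that any requested number of digits must be supplied.

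Much work has sought exact methods beyond the normal model. It includes finite-dimensional filters (Runggaldier and Spizzichino 2001), filters based on growing mixtures (Papaspiliopoulos and Ruggiero 2014), mixtures of polynomials (Shenoy and West 2011), and conjugate latent variable models (Sokoloski 2024). These methods do not promise polynomial time on arbitrary graphs. Hardness is known for particular continuous problems, including volumes of polytopes (Dyer and Frieze 1988), order constraints (Brightwell and Winkler 1991), and conditional normal networks (Lerner and Parr 2001).

The closest results are the dichotomy theorems for weighted counting on *finite* outcome spaces (Dyer and Greenhill 2000, Bulatov and Grohe 2005, Cai and Chen 2017). We know of no earlier counterpart for continuous outcomes. We borrow the series and parallel constructions of that literature (Jaeger, Vertigan and Welsh 1990). Its interpolation arguments use the finiteness of a spectrum, and the normal model shows that their conclusion can fail without it. We work instead with asymptotic expansions of weak interactions. We also use Wick's pairing formula and repeated Cauchy–Schwarz reflections of the kind found in Gowers (2001). The role of nonnormality resembles that of nonquadratic Hamiltonians in Lloyd and Braunstein (1999).

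Section 1 gives an example, and Section 2 defines the problem. Section 3 builds small diagrams, called probes, that test a library for interactions among three or more variables. Section 4 uses any such interaction to count, and Section 5 shows that their absence forces normality. Section 6 solves the normal case and states the dichotomy. Section 7 contains applications, and Section 8 concludes.

## 1. An Example

A laboratory owns $n$ instruments with independent unknown offsets $X_1,\dots,X_n$. Some pairs of instruments have been compared. Each comparison is an observed node with two conditional predecessors, and the comparisons may form any graph.

If the offsets are normal and each comparison reports a difference with normal error, then the probability density of the reports is a normal integral. The same is true of lognormal offsets whose ratios are reported with lognormal error, since we can take logarithms. An instrument may also have further attributes that affect only its own reports. A classification must therefore allow for changes of variable and for factors that involve a single cause.

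Now give the offsets a Laplace prior, or let a comparison report only which instrument appears higher. The integral is no longer normal. We will see that each of these changes makes exact inference #P-hard, even though no offset is discrete.

## 2. Libraries and the Inference Problem

Let $(\Omega,\mu)$ be a standard Borel probability space. Unmarked integrals are taken with respect to powers of $\mu$. Functions that agree almost everywhere (a.e.) are identified unless we say otherwise.

A *library* $\mathcal F$ is a finite set of measurable *likelihoods* $f:\Omega^k\to[0,1]$, where $k\ge1$ may depend on $f$. A bounded observation density can be put in this form by rescaling. Finitely many kinds of cause can be accommodated by taking the product of their outcome spaces and priors, and letting each likelihood read the appropriate coordinates.

A *diagram* $D$ has independent *causes* $X_1,\dots,X_n$ with prior $\mu$, and a finite set of observed nodes. Each observed node $e$ has a list $C(e)$ of distinct causes as its conditional predecessors, and a likelihood $f_e\in\mathcal F$. The probability of the evidence is

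$$Z(D)=\int\prod_e f_e(x_{C(e)}).$$

When $Z(D)>0$, the normalized integrand is the *posterior* density.

The *inference problem* for $\mathcal F$ is to compute $Z(D)$ within $2^{-t}$, given $D$ and an integer $t$ in unary. It is *#P-hard* if every function in #P can be computed in polynomial time with any oracle that supplies such answers. By the chain rule, hardness carries over to the conditional probability of one observation given others.

A *port* $a=(f,i)$ is a likelihood together with one of its argument positions. We write $f_a(x,z)$ for $f$ with $x$ in that position and the tuple $z$ in the others. Define

$$u_a(x)=\int f_a(x,z)\,dz,\qquad K(x,x')=\prod_a\int f_a(x,z)f_a(x',z)\,dz. \tag{1}$$

The library is *connected* if $K$ is not a.e. zero and $\Omega$ cannot be partitioned into sets $\Omega_1,\Omega_2$ of positive measure with $K=0$ a.e. on $\Omega_1\times\Omega_2$. Every library of positive likelihoods is connected.

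The library is *normal* if there is a measurable statistic $G:\Omega\to\mathbb R^d$, with $0\le d\le\infty$, that has the following two properties.

**(N1)** Each $f\in\mathcal F$ is positive a.e. and has the form
$$f(x_1,\dots,x_k)=\tilde f\big(G(x_1),\dots,G(x_k)\big)\prod_{i=1}^k u_{(f,i)}(x_i).$$

**(N2)** In the posterior of every diagram, $G(X_1),\dots,G(X_n)$ are jointly normal.

We may assume that the constant 1 and the coordinates of $G$ are linearly independent. When $d=0$, the likelihoods factor and the causes remain independent.

## 3. Chains and Probes

We assume in Sections 3–5 that the library is connected.

A *fragment* is a diagram in which some causes are marked as *terminals*. Integrating out its other causes leaves a function of the terminals, called its likelihood. We can insert this function into any diagram by attaching a fresh copy of the fragment. For example, $K$ is the likelihood of a fragment: for each port, create fresh causes $z$ and the two observations displayed in (1). A *chain* of $L$ such fragments has likelihood $K_L$, the kernel of the $L$th power of the integral operator $K$.

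This operator is compact and positive semidefinite. It is also positivity preserving and irreducible. Its largest eigenvalue is therefore simple, with an a.e. positive eigenfunction (Reed and Simon 1978, Theorem XIII.43). List its nonzero eigenvalues as $\sigma_0>\sigma_1\ge\sigma_2\ge\cdots$, with orthonormal eigenfunctions $e_j$. Each $e_j=\sigma_j^{-1}Ke_j$ is bounded. Put

$$\psi=\frac{e_0}{\int e_0},\qquad \lambda_j=\frac{\sigma_j}{\sigma_0},\qquad \phi_j=\frac{e_j}{e_0},\qquad \rho_L(x,y)=\frac{K_L(x,y)}{\sigma_0^Le_0(x)e_0(y)} .$$

For each fixed $\eta\in(0,1)$ and all $L\ge2$,

$$\rho_L(x,y)=1+\sum_{j\ge1:\ \lambda_j\ge\eta}\lambda_j^L\phi_j(x)\phi_j(y)+O\!\left(\frac{\eta^L}{\psi(x)\psi(y)}\right), \tag{2}$$

uniformly in $x,y$. Indeed, the omitted part of $K_L$ is $\langle K(x,\cdot),K^{L-2}\Pi K(y,\cdot)\rangle$, where $\Pi$ projects away from the retained eigenfunctions. Its absolute value is at most $(\eta\sigma_0)^{L-2}$.

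Let $\mathcal M$ consist of 1 and all finite products of $\lambda_1,\lambda_2,\dots$. Only finitely many such products exceed any positive threshold. We can therefore multiply formal series $\sum_{\Lambda\in\mathcal M}c_\Lambda\Lambda^L$, and take the logarithm of one with constant term 1. We will not need these series to converge.

Let $\mathcal A$ be the algebra of polynomials in the functions $\phi_j$. Each member of $\mathcal A$ is bounded in absolute value by $C\psi^{-\beta}$ for some $C$ and $\beta$.

For a diagram with $Z(D)>0$, let $E_{D,N}$ denote expectation under its posterior reweighted by $\prod_v\psi(X_v)^N$ and normalized. A *probe* consists of such a diagram, an integer $N$, causes $v_1,\dots,v_s$ with $s\le N$, and nonnegative integers $b_1,\dots,b_s$. The causes need not be distinct. The *response* of the probe is

$$F_L(y_1,\dots,y_s)=E_{D,N}\prod_{i=1}^s\rho_{L+b_i}(X_{v_i},y_i).$$

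Since $s\le N$ and each $\psi\phi_j$ is bounded, (2) gives an expansion

$$F_L(y)=1+\sum_{\eta\le\Lambda<1}c_\Lambda(y)\Lambda^L+O\Big(\eta^L\prod_i\psi(y_i)^{-1}\Big). \tag{3}$$

Write the logarithm of the corresponding formal series as

$$\sum_{\Lambda<1}H_\Lambda(y_1,\dots,y_s)\Lambda^L,\qquad H_\Lambda\in\mathcal A^{\otimes s}.$$

A function is *pairwise* if it is a sum of functions of at most two arguments. The probe is *pairwise* if every $H_\Lambda$ is.

**Proposition 1. (Evaluating Responses).** *Fix a probe. Let $Y_1,\dots,Y_A$ be independent with law $\nu\propto\psi^J\mu$. Suppose we are given a list of at most $J$ tuples $Y_\alpha$, each consisting of $s$ distinct variables. With an inference oracle, $E\prod_\alpha F_L(Y_\alpha)$ can be computed within $2^{-t}$ in time polynomial in $A,J,L,t$.*

**Proof.** Integrate out one end of a long chain and divide its likelihood by its total integral. By (2), the result converges to $\psi$ uniformly and geometrically in the length. The divisor is an oracle value and is at least exponential in minus the length. Hence we can evaluate diagrams that also contain one-variable factors $\psi$, to any number of digits, with polynomial overhead.

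Take a copy of $D$ and join $v_i$ to a new terminal $y_i$ by a chain of length $L+b_i$. Add factors $\psi$ until the number of chains and factors at each cause of $D$ is $N$. This fragment has likelihood

$$\gamma_L\,F_L(y)\prod_i\psi(y_i),$$

where $\gamma_L$ is a positive constant times $\sigma_0^{sL}$. The eigenvalue equation gives $\int\rho_L(x,y)\psi(y)^2dy=\int\psi^2$. Thus the fragment with one more $\psi$ at each terminal has total integral $\gamma_L(\int\psi^2)^s$, from which we obtain $\gamma_L$.

Attach one copy of the fragment to each listed tuple. Add factors $\psi$ until each $Y_i$ carries $\psi^J$. The integral of this diagram is the required expectation, multiplied by a power of $\gamma_L$ and by $(\int\psi^J)^A$. These multipliers can be evaluated, and their logarithms are polynomially bounded. ∎

## 4. Counting with a Probe

A probe that is not pairwise supplies a nonzero tensor of order at least three. We know nothing else about this tensor. We therefore begin by constructing large networks on which no nonzero real tensor can have value zero.

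A *pattern* is a bipartite multigraph whose edges have colors $1,\dots,r$, with one edge of each color at every vertex. Place a tensor $T\in(\mathbb R^p)^{\otimes r}$ at each vertex, associate its $i$th index with the edge of color $i$, and sum the product over all edge indices. Call the result $\operatorname{val}_T(P)$. Tensor norms are Euclidean.

**Proposition 2. (Nonvanishing Patterns).** *Fix $r\ge3$. For every $h\ge1$, we can construct in time $2^{O(h)}$ a connected pattern $P$ with $4^h$ vertices and the following properties. Its vertices are partitioned into connected blocks indexed by the corners of the $h$-dimensional cube. Blocks at adjacent corners are joined by an edge. For every $T$,*

$$\operatorname{val}_T(P)\ge\big(\|T\|\,p^{-rh/2}\big)^{4^h}.$$

**Proof.** Allow intermediate patterns to have open edges, with only one endpoint. Such a pattern $Q$, with $|Q|$ vertices, defines a tensor $T_Q$ indexed by its open edges. To *double* $Q$ along a nonempty set of open edges, take a mirror copy with the two sides of the bipartition exchanged, and join each chosen edge to its mirror image.

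The new tensor is a positive semidefinite matrix of order at most $p^{r|Q|}$, with trace $\|T_Q\|^2$. Its norm is at least $\|T_Q\|^2p^{-r|Q|/2}$. Doubling therefore decreases $\|T_Q\|^{1/|Q|}$ by at most a factor $p^{r/4}$.

Start with one vertex and double $h$ times, each time along one edge. A step changes the number of open edges from $\ell\ge3$ to $2\ell-2\ge\ell+1$. The result is a connected block with more than $h$ open edges. Select $h$ of them. For $i=1,\dots,h-1$, double along all copies of the $i$th selected edge. Finally, double along all remaining open edges.

The blocks now have the required cube structure. There were $2h$ doublings, and the last produced a nonnegative scalar. The bound follows. ∎

**Theorem 1. (Higher Interactions Imply Hardness).** *If a connected library has a probe that is not pairwise, its inference problem is #P-hard.*

**Proof.** Constants in this proof depend only on the prior, the library and the probe. The reduction needs only fixed rational bounds on them.

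*Step 1. The leading interaction.* Let $\Theta$ be the largest member of $\mathcal M$ for which $H_\Theta$ is not pairwise. Choose linearly independent functions $1,w_1,\dots,w_p\in\mathcal A$ in whose tensor products all $H_\Lambda$ with $\Lambda\ge\Theta$ can be expanded. Write $w=(w_1,\dots,w_p)$.

Among the monomials of $H_\Theta$, choose one with the largest number $r\ge3$ of nonconstant factors. Renumber the terminals so that these factors occupy positions $1,\dots,r$. By maximality, the monomials that are nonconstant in all these positions are constant in the others. Their sum is

$$T\big(w(y_1),\dots,w(y_r)\big)$$

for a nonzero real multilinear form $T$. No $H_\Lambda$ with $\Lambda>\Theta$ contains such a monomial.

*Step 2. A counting problem on the pattern.* Counting the independent sets of a graph is #P-complete, since it is the problem of counting solutions to monotone 2-CNF formulas (Valiant 1979). By adding isolated vertices, we may assume that the graph has $g=2^{h/2}$ vertices, with $h\ge2$ even.

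Give each cell of a $g\times g$ grid a symbol in $\{0,1\}^2$. Require first bits to agree along rows and second bits to agree along columns. Require the two bits to be equal on the diagonal, and forbid $(1,1)$ in cell $(i,j)$ whenever $ij$ is an edge. The valid assignments correspond bijectively to the independent sets.

Gray codes embed this grid as a spanning subgraph of the $h$-dimensional cube. Take $P$ from Proposition 2, and let each vertex carry the symbol of its block. Label each edge of $P$ with the ordered pair of symbols at its left and right endpoints. Require equal symbols across edges inside a block, and impose the grid conditions on the appropriate edges between blocks.

For a vertex $v$, let $\mathcal R_v$ be the set of $r$-tuples of permitted edge labels that assign one permitted symbol to $v$. The number $I$ of independent sets equals the number of edge labelings whose tuple at every $v$ belongs to $\mathcal R_v$. By permitting only the symbol $(0,0)$, we also obtain a *reference instance* on the same pattern with exactly one labeling.

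*Step 3. The count as a moment.* Write $2n=4^h$, and let $M$ range over $1,\dots,nr+1$. For each edge $e$ and label $\ell$, create variables $Y_{e,\ell,j}$ for $1\le j\le4M$. Create also $s-r$ spare variables. All are independent with law $\nu\propto\psi^J\mu$. We choose $J$ in Step 4, large enough that the moments below exist.

With $\mathrm i=\sqrt{-1}$, put

$$\zeta_{e,\ell}=\sum_{j=1}^{4M}\mathrm i^{\,j}\,w(Y_{e,\ell,j}).$$

Writing $e_1,\dots,e_r$ for the edges at $v$, define

$$S=\sum_{v\text{ left}}\sum_{\ell\in\mathcal R_v}T(\zeta_{e_1,\ell_1},\dots,\zeta_{e_r,\ell_r})+\sum_{v\text{ right}}\sum_{\ell\in\mathcal R_v}T(\bar\zeta_{e_1,\ell_1},\dots,\bar\zeta_{e_r,\ell_r}).$$

Let $\Sigma$ be the covariance matrix of $w$ under $\nu$. Different vectors $\zeta_{e,\ell}$ are independent, and each satisfies

$$E\zeta=0,\qquad E\zeta\zeta^{\mathsf T}=0,\qquad E\zeta\bar\zeta^{\mathsf T}=4M\Sigma .$$

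Every joint cumulant of $(\zeta,\bar\zeta)$ is $M$ times its value for $M=1$. The formula expressing moments in cumulants shows that $ES^{2n}$ is a polynomial in $M$ of degree at most $nr$. The coefficient of $M^{nr}$ comes from pairing each factor $\zeta_{e,\ell}$ with a factor $\bar\zeta_{e,\ell}$.

A term of $S^{2n}$ admits such a pairing only if it uses the two endpoints of each edge equally often. Since $P$ is connected and has $2n$ vertices, the term must use every vertex exactly once. The labels must then agree across every edge, and the pairing is unique. Consequently,

$$[M^{nr}]\,ES^{2n}=(2n)!\,4^{nr}\operatorname{val}_{T'}(P)\,I,\qquad T'=(\Sigma^{1/2})^{\otimes r}T. \tag{4}$$

*Step 4. Obtaining the moment from the oracle.* A *slot* is a choice $\alpha=(v,\ell,j_1,\dots,j_r)$ with $\ell\in\mathcal R_v$. Its tuple $Y_\alpha$ consists of $Y_{e_1,\ell_1,j_1},\dots,Y_{e_r,\ell_r,j_r}$ followed by the spare variables. Its weight $\omega_\alpha$ is $\mathrm i^{\,j_1+\cdots+j_r}$ if $v$ is on the left, and the conjugate otherwise.

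Since $\sum_j\mathrm i^{\,j}=0$, summation with these weights removes every monomial that is constant in one of the first $r$ positions. By Step 1,

$$\sum_\alpha\omega_\alpha H_\Theta(Y_\alpha)=S,\qquad \sum_\alpha\omega_\alpha H_\Lambda(Y_\alpha)=0\quad(\Lambda>\Theta). \tag{5}$$

Let $A$ bound the numbers of slots and variables, for all $M$ and both instances. We can take $A$ polynomial in $n$. Fix $q$ with $\lambda_1^{q+1}<\Theta$, and let $\operatorname{lg}(u)$ be the Taylor polynomial of $\log(1+u)$ of degree $q$. Define

$$S_L=\sum_{c=0}^3\mathrm i^{\,c}\operatorname{lg}\Big(\prod_{\alpha:\ \omega_\alpha=\mathrm i^c}F_L(Y_\alpha)-1\Big).$$

Then $S_L^{2n}$ is an explicit polynomial of degree at most $2nq$ in four products. It has polynomially many terms, with coefficients of polynomial length. Proposition 1 computes its expectation whenever $J\ge2nqA$.

We next compare $S_L$ with $S$. Choose $\eta<\Theta$ larger than every member of $\mathcal M$ below $\Theta$. Let $B$ be the maximum of 1 and all the values $\psi(Y)^{-1}$. Put $R_\alpha=F_L(Y_\alpha)-1$. By (3),

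$$|R_\alpha|\le C\lambda_1^LB^s,\qquad \operatorname{lg}(R_\alpha)=\sum_{\Theta\le\Lambda<1}H_\Lambda(Y_\alpha)\Lambda^L+O(\eta^LB^{sq}).$$

The second estimate holds because powers above $q$ contribute nothing to the coefficients with $\Lambda\ge\Theta$.

For any set of slots, the polynomial

$$\operatorname{lg}\Big(\prod_\alpha(1+R_\alpha)-1\Big)-\sum_\alpha\operatorname{lg}(R_\alpha)$$

has no terms of degree $q$ or less. Its degree is at most $qA$, and the absolute values of its coefficients sum to at most $C^A$. Its absolute value is therefore at most $\lambda_1^{(q+1)L}(CB)^{CA}$, after enlarging $C$. Since $\lambda_1^{q+1}<\eta$, equation (5) gives

$$|\Theta^{-L}S_L-S|\le(\eta/\Theta)^L(CB)^{CA}.$$

We also have $|S|\le(CB)^{CA}$. Thus, for a sufficiently large integer constant $C_1\ge2q$,

$$|\Theta^{-2nL}S_L^{2n}-S^{2n}|\le(\eta/\Theta)^L(C_1B)^{C_1nA}.$$

These bounds are pointwise and do not depend on $J$. Set $J=C_1nA$. Then $E_\nu\psi^{-J}=1/\int\psi^J\le1$, by Jensen's inequality and $\int\psi=1$. Hence $EB^J\le A+1$, and

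$$|\Theta^{-2nL}ES_L^{2n}-ES^{2n}|\le(\eta/\Theta)^L\,2^{\operatorname{poly}(n)}. \tag{6}$$

*Step 5. Recovering the count.* Choose $\delta>0$ so small that $1,w_1,\dots,w_p$ are linearly independent on $\{\psi\ge\delta\}$. On that set, $\nu\ge(\delta/\|\psi\|_\infty)^J\mu$. A variance is the least mean squared deviation from a constant, so the smallest eigenvalue of $\Sigma$ is at least $2^{-O(J)}$. Proposition 2 now gives $\operatorname{val}_{T'}(P)\ge2^{-\operatorname{poly}(n)}$.

Compute $ES_L^{2n}$ for $M=1,\dots,nr+1$, and take the coefficient of $M^{nr}$ in the interpolating polynomial. Interpolation magnifies errors by at most $2^{\operatorname{poly}(n)}$. Do the same for the reference instance, with the same $J$ and $L$, and divide the two results. The unknown factors $\Theta^{2nL}$ and $\operatorname{val}_{T'}(P)$ cancel.

Since $I\le2^g$, equations (4) and (6) show that a polynomial value of $L$ and polynomially many oracle digits make the quotient differ from $I$ by less than $1/2$. Rounding its real part gives $I$. ∎

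## 5. Pairwise Probes and Normality

We now identify the libraries to which Theorem 1 does not apply. We use four classical facts.

1. A bounded analytic function on a right half-plane that vanishes at all large integers is zero. This follows from the Blaschke condition.
2. If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, it is singular at that real point (Widder 1941, Chapter II, Theorem 5b).
3. If $\xi,\xi'$ are independent and identically distributed, and $\xi+\xi'$ is independent of $\xi-\xi'$, then $\xi$ is normal, possibly degenerate. This is the Kac–Bernstein theorem (see Kagan, Linnik and Rao 1973).
4. Two Gaussian measures on a countable product of real lines are equivalent or mutually singular. This is the Hájek–Feldman theorem (see Bogachev 1998).

**Theorem 2. (Pairwise Probes Imply Normality).** *If every probe of a connected library is pairwise, the library is normal.*

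**Proof.** Let $\Omega_*$ be the set of $y$ for which $(\phi_j(y))_j$ is defined and lies in the support of its law. This set has full measure. By continuity, a polynomial identity in the values $\phi_j(y_i)$ that holds a.e. holds at all tuples from $\Omega_*$, including tuples with repeated entries. In particular, every mixed difference of $H_\Lambda$ in three distinct arguments vanishes there.

Write the formal logarithm of the series in (2) as $\sum_{\Lambda<1}h_\Lambda(x,y)\Lambda^L$. Let $W\subset\mathcal A$ be the span of the constants and the functions

$$h_\Lambda(\cdot,y)-h_\Lambda(\cdot,y'),\qquad y,y'\in\Omega_*.$$

Its dimension is at most countable. Let $G$ list a basis of $W$ modulo constants. If $K$ has rank one, then $G$ is empty and Steps 1 and 2 are unnecessary.

*Step 1. Higher cumulants vanish after reweighting.* Fix a diagram with $Z(D)>0$. Fix also an order $t\ge3$, causes $v_1,\dots,v_t$, points $y_i,y_i'\in\Omega_*$, and $\Theta\in\mathcal M$. Choose $q$ with $\lambda_1^{q+1}<\Theta$, and let $N\ge t(2q+3)$. For shifts $b_1,\dots,b_t\ge0$, form the formal series

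$$\ell_i=\log\rho_{L+b_i}(X_{v_i},y_i),\qquad \ell_i'=\log\rho_{L+b_i}(X_{v_i},y_i').$$

For $m,m'\in\mathbb R^t$, let $\Psi(m,m')$ be the coefficient of $\Theta^L$ in

$$\log E_{D,N}\exp\sum_i(m_i\ell_i+m_i'\ell_i').$$

Only products of at most $q$ factors $\phi_j(X_v)$ enter this coefficient. Their expectations exist, and $\Psi$ is a polynomial of degree at most $q$.

Suppose $m,m'$ are nonnegative integer vectors whose entries sum to at most $N$. Then $\Psi(m,m')$ is a value of $H_\Theta$ for a probe with $m_i+m_i'$ chains of length $L+b_i$ at $v_i$. Changing one terminal from $y_i'$ to $y_i$ increases $m_i$ and decreases $m_i'$ by one. Let $\Delta_i$ be the difference operator for this step.

Because the probe is pairwise, $\Delta_i\Delta_j\Delta_k\Psi$ vanishes at such a point whenever all entries of $m'$ are at least 3. This holds even when $i,j,k$ are not distinct, since we can change three distinct terminals. These points include the grid $\{0,\dots,q\}^t\times\{3,\dots,q+3\}^t$, so $\Delta_i\Delta_j\Delta_k\Psi$ is the zero polynomial.

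It follows that $\Psi(m,-m)$ has degree at most two. Its coefficient of $m_1\cdots m_t$ is therefore zero. Write $\kappa$ for the joint cumulant under $E_{D,N}$, and put $w_{i,\Lambda}=h_\Lambda(X_{v_i},y_i)-h_\Lambda(X_{v_i},y_i')$. We have shown that

$$\sum_{\Lambda_1\cdots\Lambda_t=\Theta}\Lambda_1^{b_1}\cdots\Lambda_t^{b_t}\;\kappa(w_{1,\Lambda_1},\dots,w_{t,\Lambda_t})=0 .$$

The sum is finite, and the bound on $N$ does not depend on the shifts. The functions $b\mapsto\prod_i\Lambda_i^{b_i}$ for distinct tuples are linearly independent. Hence each cumulant in the sum vanishes.

Now let $\xi=\sum_vw_v(X_v)$ with $w_v\in W$. By multilinearity, for each $t\ge3$, the $t$th cumulant of $\xi$ under $E_{D,N}$ is zero for all sufficiently large $N$.

*Step 2. Removing the reweighting.* Let $V=\prod_v(\psi(X_v)/\|\psi\|_\infty)$, so that $0<V\le1$. For some $\beta>0$ we have $|\xi|\le CV^{-\beta}$. Define

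$$M_j(\tau)=E_{D,0}[\xi^jV^\tau].$$

This function is bounded and analytic for $\operatorname{Re}\tau>j\beta$.

Fix $j\ge3$. At every large integer $\tau$, Step 1 says that $M_j/M_0$ is the $j$th moment of a normal law with first two moments $M_1/M_0$ and $M_2/M_0$. Clearing denominators gives

$$M_0^{\,j-1}M_j=\Pi_j(M_0,M_1,M_2) \tag{7}$$

for a polynomial $\Pi_j$. By Fact 1, this identity holds on a right half-plane.

The function $\Pi_j(M_0,M_1,M_2)/M_0^{\,j-1}$ is analytic near every real $\tau>2\beta$. For even $j$, the function $M_j$ is the Laplace transform of a positive measure, so Fact 2 shows that it converges for all $\tau>2\beta$. The odd moments then converge there too, and (7) holds on that interval for every $j$. A normal law is determined by its moments. Thus $\xi$ is normal under the posterior reweighted by $V^\tau$, for every $\tau>2\beta$.

Its characteristic function $\chi_\tau(\theta)=E_{D,0}[e^{\mathrm i\theta\xi}V^\tau]/M_0(\tau)$ consequently satisfies

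$$\chi_\tau(\theta+\theta')\chi_\tau(\theta-\theta')=\chi_\tau(\theta)^2\chi_\tau(\theta')\chi_\tau(-\theta').$$

Both sides are real analytic for $\tau>0$ and continuous at zero. The identity therefore holds at $\tau=0$, where it is the hypothesis of Fact 3. Hence $\xi$ is normal in the posterior itself. This proves (N2) for every diagram with $Z(D)>0$.

*Step 3. The statistic carries all interactions.* We first show that every $\phi_j$ is a function of $G$, by induction on decreasing eigenvalues. The coefficient $h_\Lambda(x,y)$ equals

$$\sum_{j:\ \lambda_j=\Lambda}\phi_j(x)\phi_j(y)$$

plus a polynomial in those $\phi_j(x),\phi_j(y)$ with $\lambda_j>\Lambda$. Hence $\sum_{\lambda_j=\Lambda}(\phi_j(y)-\phi_j(y'))\phi_j$ is a function of $G$. Its coefficient vectors span the whole space as $y,y'$ vary, because 1 and the $\phi_j$, $j\ge1$, are linearly independent. This completes the induction.

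Put $\Phi(x,z)=\prod_af_a(x,z_a)$, with a separate tuple $z_a$ for each port. By (1), $K(x,x')=\int\Phi(x,z)\Phi(x',z)\,dz$. The singular value decomposition gives

$$\Phi(x,z)=\sum_j\sqrt{\sigma_j}\,e_j(x)e_j^*(z)$$

in $L^2$, for some orthonormal functions $e_j^*$. Thus $\Phi(x,z)/e_0(x)$ is a function of $G(x)$ and $z$.

Each $u_a$ is positive a.e., because $Ke_0>0$ a.e. Integrate $\Phi/e_0$ over all tuples except $z_a$, and divide by its integral over all tuples. We find that $f_a(x,z_a)/u_a(x)$ is a function of $G(x)$ and $z_a$.

Therefore $f/\prod_iu_{(f,i)}(x_i)$ depends on each argument only through $G$. Its arctangent is unchanged by conditional expectation given $G$ in each argument in turn. So it is a function $\tilde f$ of $G(x_1),\dots,G(x_k)$.

Finally, consider the diagram with the single observation $f$. The posterior of $(G(X_1),\dots,G(X_k))$ is Gaussian. It has density proportional to $\tilde f$ with respect to the product of its $k$ marginals, which is also Gaussian. By Fact 4, the density is positive a.e. This proves (N1), and it shows that every diagram has $Z(D)>0$. ∎

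## 6. Solving the Normal Case

The statistic of a normal library can be found from its likelihoods. A *contrast* is a function

$$x\mapsto\log f_a(x,z)-\log f_a(x,z').$$

We call the library *piecewise Lipschitz* if $\Omega$ is a Borel subset of some $\mathbb R^m$ and, for each $a$ and $z$, countably many sets cover $\Omega$ on each of which $f_a(\cdot,z)$ is Lipschitz. This includes differentiable densities, count variables, and mixed discrete and continuous outcomes.

**Proposition 3. (Recognizing Normality).** *In a normal library, the contrasts at all causes are jointly normal under the prior and every posterior, provided $(z,z')$ avoids a null set for each port. If the library is also piecewise Lipschitz on $\Omega\subset\mathbb R^m$, then $G$ can be chosen with $d\le m$.*

**Proof.** As above, $\tilde f$ is proportional to the density of one Gaussian measure with respect to another. Restrict both measures to the first $j$ coordinates of each $G(X_i)$. The restricted density is the exponential of a quadratic polynomial. These densities form a martingale and converge a.e. to the full density, which is positive.

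Thus $\log\tilde f$ is an a.e. limit of quadratic polynomials. In a contrast, the terms involving $x$ alone cancel. For almost every $(z,z')$, the contrast is therefore an a.e. limit of affine functions of $G(x)$. Limits of jointly normal variables are jointly normal, which proves the first assertion.

For each port, fix a typical $z'$ and let $z$ range over a set of full measure. Suppose $m+1$ of the resulting contrasts were linearly independent modulo constants. They would have a nondegenerate normal law in $\mathbb R^{m+1}$. However, a piecewise Lipschitz image of a subset of $\mathbb R^m$ has Lebesgue measure zero there. Hence the contrasts have a basis $G'$ modulo constants with at most $m$ members, and $G'$ satisfies (N2).

The ratio $f_a(x,z)/f_a(x,z')$ depends on $x$ only through $G'(x)$. Dividing by its integral over $z$ shows the same for $f_a(x,z)/u_a(x)$. Property (N1) follows as in Step 3 of Theorem 2. ∎

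Suppose now that $d<\infty$. After an affine change, $G$ is standard normal under $\mu$. Each $\tilde f$ is proportional to a ratio of normal densities, so $\tilde f=\exp Q_f$ for a quadratic polynomial $Q_f$.

For a vector $\mathbf n=(n_a)$ of nonnegative integers, put

$$c_{\mathbf n}=\int\prod_au_a^{n_a}.$$

The measure $c_{\mathbf n}^{-1}\prod_au_a^{n_a}\mu$ is the posterior of a cause that occupies port $a$ in $n_a$ observations, all of whose other causes are fresh. By (N2), $G$ has a normal density $p_{\mathbf n}$ under this measure, with mean $m_{\mathbf n}$ and covariance $\Sigma_{\mathbf n}$. We call $c_{\mathbf n},m_{\mathbf n},\Sigma_{\mathbf n}$ the *one-node integrals*.

**Theorem 3. (Solving a Normal Library).** *For a normal library with $d<\infty$, both $Z(D)$ and $\log Z(D)$ can be computed within $2^{-t}$ in time polynomial in $t$ and the size of $D$, given polynomially many digits of the coefficients of the $Q_f$ and of the one-node integrals.*

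**Proof.** Let $\mathbf n(v)$ count the ports occupied by cause $v$. By (N1),

$$Z(D)=\int_{\mathbb R^{nd}}\exp\Big(\sum_eQ_{f_e}(g_{C(e)})\Big)\prod_vc_{\mathbf n(v)}\,p_{\mathbf n(v)}(g_v)\;dg .$$

Write the integrand as $\exp(-\tfrac12g^{\mathsf T}\Gamma g+b^{\mathsf T}g+c)$. Since all likelihoods are at most 1, it is bounded by the standard normal density. Hence all eigenvalues of $\Gamma$ are at least 1, and

$$\log Z(D)=c+\tfrac12b^{\mathsf T}\Gamma^{-1}b-\tfrac12\log\det\Gamma+\tfrac{nd}2\log2\pi. \tag{8}$$

It remains to bound the required precision. By Jensen's inequality, $c_{\mathbf n}\ge(\int\prod_au_a)^{|\mathbf n|}$, where $|\mathbf n|=\sum_an_a$. The density $p_{\mathbf n}$ is at most $c_{\mathbf n}^{-1}$ times the standard normal density. Comparing tails shows that the eigenvalues of $\Sigma_{\mathbf n}$ are at most 1. Comparing values at $m_{\mathbf n}$ then gives

$$\det\Sigma_{\mathbf n}\ge c_{\mathbf n}^2,\qquad |m_{\mathbf n}|^2\le2\log(1/c_{\mathbf n}).$$

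All matrices involved, and their inverses, therefore have at most exponential norm. Polynomially many digits suffice to evaluate (8). ∎

For diagrams up to a given size, only polynomially many vectors $\mathbf n$ can occur. The required digits thus form a table of polynomial size that does not depend on the graph. Combining Theorems 1–3 with Proposition 3 gives the main result.

**Theorem 4. (Dichotomy).** *Let $\mathcal F$ be a finite, connected library of bounded likelihoods.*

*(a) If $\mathcal F$ is not normal, its inference problem is #P-hard.*

*(b) If $\mathcal F$ is normal and piecewise Lipschitz, its inference problem has Boolean circuits of polynomial size. It can be solved in polynomial time if the coefficients of the $Q_f$ and the one-node integrals can be computed in time polynomial in $|\mathbf n|$ and the number of digits.*

Some computability assumption is necessary for the last statement, since even a constant likelihood can be an uncomputable number.

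## 7. Applications and Deeper Diagrams

A test that avoids both eigenfunctions and probes follows from Theorem 4 and Proposition 3.

**Corollary 1. (A Test for Hardness).** *Inference for a connected library is #P-hard if some likelihood vanishes on a set of positive measure. It is also #P-hard if, at some port, the contrast has a nonnormal prior distribution for a set of pairs $(z,z')$ of positive measure.*

Return to the instruments of Section 1, with normal offsets and $f(x,z)=g(x-z)$. If $g$ is the logistic or probit link, almost every contrast is nonconstant and has one sign. If $g$ is a Laplace or Student density, almost every contrast is nonconstant and bounded. All four models are #P-hard. So is the model with a fixed observed Poisson count of mean $e^{x+z}$, whose contrasts have the form $\alpha+\beta e^x$.

For a uniform prior on $[0,1]$ and $f(x,z)=\mathbf 1\{x<z\}$, the kernel is $K(x,x')=\min(x,x')(1-\max(x,x'))$. This library is connected. When the comparisons are consistent, $n!\,Z(D)$ counts the linear extensions of the partial order they generate. Corollary 1 thus recovers the theorem of Brightwell and Winkler (1991).

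Because the prior is arbitrary, one cause can stand for a whole submodel. This lets us treat intermediate and deterministic nodes. Call a conditional distribution *linear normal* if it equals $N(\beta_0+\beta\cdot x,\sigma^2)$ for Lebesgue almost every $x$, where $\sigma=0$ is allowed.

**Corollary 2. (The Normal Model Cannot Be Enlarged).** *Let $\pi(dy\mid x_1,\dots,x_k)$, with $k\ge0$, be any conditional distribution on the real line that is not linear normal. Consider influence diagrams in which each node has distribution $N(0,1)$, or $N(x+x',1)$ given two predecessors, or $\pi$. Computing the density of the evidence within $2^{-t}$ is #P-hard, even if only nodes of the second kind are observed and all are observed at zero.*

**Proof.** Let $X_1,\dots,X_k$ be independent standard normal variables, and draw $Y$ from $\pi$ given them. Take $\Omega=\mathbb R^{k+1}$, and let $\mu$ be the law of $(X_1,\dots,X_k,Y)$. This law is not normal. Use the positive library

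$$f_i(x,z)=\exp\big(-(x_i+z_i)^2/2\big),\qquad i=1,\dots,k+1.$$

Almost every contrast of $f_i$ is a nonconstant affine function of $x_i$. If the library were normal, Proposition 3 would make $\mu$ normal. Its inference problem is therefore #P-hard by Theorem 4.

Expand each cause into its $k+1$ nodes. Each observation is then a noisy sum observed at zero, up to a factor $\sqrt{2\pi}$. ∎

The distribution $\pi$ need not have a density. It may be any deterministic function that is not a.e. affine. With $k=0$, the corollary shows that linear observations with normal errors are #P-hard under every nonnormal prior.

## 8. Conclusions

For independent causes with connected, bounded likelihoods, normality is the only way to avoid #P-hard inference on arbitrary graphs. Independence is included as its zero-dimensional case. The reason appears when submodels are consolidated. A normal submodel leaves only pairwise interactions among its terminals. Every other connected library produces an interaction of higher order somewhere, and even a very weak one is enough for counting.

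The results concern high precision and unrestricted graphs. They leave room for algorithms that exploit graphical structure, and for randomized approximations such as those for log-concave integrands (Lovász and Vempala 2006).

Several cases remain open. We have not classified unbounded likelihoods or disconnected libraries, and the latter include the algebraic tractable cases of the finite theory. We make no tractability claim for normal libraries that require $d=\infty$. For diagrams of arbitrary depth, Corollary 2 assumes that a normal prior and a noisy sum are available. A classification without that assumption would also have to account for families that can only form trees.
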